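\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ue}{u_{\mathrm e}}
\newcommand{\ud}{u_{\mathrm d}}

\begin{document}
\title{General Coded Computing: Exact Adversarial Error Rates\\ for Decoders Built from Sums and Range Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General coded computing evaluates a smooth function on $N$ servers, up to $\gamma$ of which are adversarial. The scheme of Moradi, Akbarinodehi and Maddah-Ali confines the responses to a fixed range, forms one weighted sum per input, and has squared error $\mathcal O((\gamma/N)^{6/5})$.

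This paper determines how far these two operations can be pushed. We consider deterministic decoders, the worst case over a second-order Sobolev ball of scalar functions, a fixed batch with a fixed nondegenerate spline encoder, and $\gamma=N^a$ with $0<a<1$. For every fixed $\theta\in(0,1)$, no processing of $(2-\theta)\gamma$ preassigned sums improves the exponent $6/5$, while $(2+\theta)\gamma$ sums give the best possible exponent, $3$. With $r$ adaptive rounds of range checks and at most $\gamma/(2r)$ adaptive sums, the optimal exponent is exactly $3(1-(3/5)^r)$, and one bit per server per round attains it. Hence $\log_{5/3}\log(N/\gamma)+\mathcal O(1)$ such rounds are necessary and sufficient to match an unrestricted decoder up to a constant factor. We also find the exponents for functions with bounded second derivative. For large equispaced batches, we prove lower bounds that hold for every encoder.
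\end{abstract}

\section{Introduction}
Coded computing protects a distributed computation by giving the servers redundant, coded versions of the inputs. For polynomial computations, algebraic codes correct adversarial responses exactly~\cite{lcc}. For general functions one settles for an approximation, obtained from rational interpolation~\cite{bacc} or smoothing splines~\cite{letcc}. The rational schemes handle adversaries by first locating the corrupted responses~\cite{approxifer,borah}.

Moradi, Akbarinodehi and Maddah-Ali~\cite{source} showed that locating them is unnecessary. Suppose that at most a fraction $\mu=\gamma/N$ of the responses is corrupted and that all responses lie in a known range. Then a smoothing spline has squared error $\mathcal O(\mu^{6/5})$. The extended version~\cite{journal} proves the same rate for vector-valued functions and adds a lower bound for that particular design. To our knowledge, $6/5$ is still the best published exponent in this framework.

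In the related problem of noisy regression, \cite{regression} obtains the same exponent for the spline in the uniform norm, and~\cite{zhao} analyzes a robust nonlinear estimator. Both papers also prove minimax lower bounds. Those bounds do not depend on how the responses are processed, and they do not explain the exponent $6/5$. (The ones in~\cite{regression} are stated without a bound on the Sobolev norm, whereas we work on a fixed ball.)

The decoder of~\cite{source} uses the responses in only two ways. It relies on a \emph{range check}, which limits what an adversary can send, and it forms \emph{weighted sums}, which can be accumulated inside the network. We study all deterministic decoders built from these operations, with unlimited computation on the answers. For scalar functions in a Sobolev ball, a fixed batch, a fixed nondegenerate spline encoder, and $\gamma=N^a$ with $0<a<1$, we prove the following.
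\begin{itemize}
\item \emph{The exponent $6/5$ is a barrier.} No decoder that sees at most $(2-\theta)\gamma$ preassigned sums does better. With $(2+\theta)\gamma$ sums the exponent jumps to $3$, which no decoder can exceed.
\item \emph{It is the first term of a hierarchy.} With $r$ adaptive rounds of range checks and at most $\gamma/(2r)$ adaptive sums, the optimal exponent is
\[
3\bigl(1-(3/5)^r\bigr)=\tfrac65,\ \tfrac{48}{25},\ \tfrac{294}{125},\ \dots\qquad(r=1,2,3,\dots).
\]
The lower bound allows exact real sums, while the matching scheme uses no sums and one bit per worker per round.
\item \emph{Splines attain the same exponents.} It suffices to refit the spline of~\cite{source} to clipped responses. This takes linear time and $\mathcal O(N/\gamma)$ sums per round.
\end{itemize}
The analysis in~\cite{source} measures the smoothness of the decoded function by the $L^2$ norm of its second derivative, which is the setting above. Its theorems formally assume a bounded second derivative. For that smaller class we show that the barrier is $4/3$ and the hierarchy is $4(1-(2/3)^r)$.

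Several ingredients have precedents. Repeated clipping around the current estimate is the centered clipping of~\cite{clipping}. Recovering a function from its crossings with a dither appears in~\cite{dither}, and adaptive one-bit thresholds in~\cite{onebit}. Lau and Scarlett~\cite{lau1,lau2} study adaptivity and the number of intervals per query in one-bit mean estimation from independent samples. Exponents that converge geometrically in the number of rounds are familiar from batched bandits~\cite{batched}. Linear rules are known to be optimal for recovering a linear functional under convex symmetric uncertainty~\cite{donoho}. Sparse corruptions do not form a convex set, and we bridge the gap by a rounding step of Shapley--Folkman type~\cite{starr}. The main new argument is an adversary that stays consistent with all earlier range checks and exact sums while hiding a narrower bump in each round.

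Section~\ref{sec:problem} defines the model, Section~\ref{sec:scheme} describes the schemes, and Section~\ref{sec:results} states the results. Section~\ref{sec:sketch} explains the ideas, and the appendices contain complete proofs.

{\bf Notations:} We write $[n]=\{1,\dots,n\}$, and $|S|$ is the size of a finite set or the length of an interval. The $L^p$ norm on a function's domain is $\norm{\cdot}_p$. The letters $c,C$ denote positive constants that may change between occurrences.

\section{Problem Formulation}\label{sec:problem}
As in the theorems of~\cite{source}, inputs and outputs are scalars. Fix $p\in[2,\infty]$ and put
\[
s=2-\frac1p,\qquad \rho=\frac{s}{s+1}.
\]
Thus $(s,\rho)=(\frac32,\frac35)$ for $p=2$ and $(s,\rho)=(2,\frac23)$ for $p=\infty$. Let $\mathcal F_p$ consist of the functions $f:\mathbb R\to\mathbb R$ with locally absolutely continuous derivative and $\norm f_\infty,\norm{f'}_\infty,\norm{f''}_p\le1$. Let $\mathcal G_p$ be the same class on $[0,1]$.

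A master node wants the values of an unknown $f\in\mathcal F_p$ on a batch $x_1,\dots,x_K$. It has $N\ge2$ workers, of which at most $\gamma\in[N]$ are adversarial. We write $\mu=\gamma/N$.
\begin{enumerate}
\item \textbf{Encoding:} The master sends a coded input $\tilde x_n\in\mathbb R$ to worker $n$. An \emph{encoder} is any choice of these $N$ points that does not depend on $f$.
\item \textbf{Computing:} The workers produce $\mathbf y\in[-1,1]^N$. This vector is \emph{admissible} for $f$ if $y_n=f(\tilde x_n)$ for all but at most $\gamma$ indices. The adversary knows $f$ and the whole scheme.
\item \textbf{Decoding:} The master asks questions about $\mathbf y$ and outputs estimates $\hat f(x_k)$. The workers do not evaluate $f$ again.
\end{enumerate}

\begin{definition}
An \emph{$(r,P,B)$-decoder} is a deterministic procedure with $r\ge1$ rounds, each having two steps.
\begin{itemize}
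\item \emph{Range check.} For every $n$, the master chooses a partition of $\mathbb R$ into at most $P$ intervals. It then learns the \emph{label} of every worker, namely the interval that contains $y_n$.
\item \emph{Summation.} The master asks, one at a time, for exact sums $\sum_n w_ny_n$ with arbitrary real weights.
\end{itemize}
At most $B$ sums are requested in total. Each question may depend on all earlier answers, and the output is an arbitrary function of the transcript.
\end{definition}

The decoder of~\cite{source} is a $(1,1,K)$-decoder. Once the labels are known, a weighted sum of clipped or trimmed responses is an affine function of $\mathbf y$. Hence $P=3$ already covers iterated clipping and iterated removal of large residuals. We measure a scheme by
\[
\mathcal R=\sup_{f,\mathbf y}\frac1K\sum_{k=1}^K\bigl(\hat f(x_k)-f(x_k)\bigr)^2,
\qquad
\mathcal R_{\max}=\sup_{f,\mathbf y}\max_{k\in[K]}\bigl(\hat f(x_k)-f(x_k)\bigr)^2,
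\]
where $f\in\mathcal F_p$ and $\mathbf y$ is admissible for $f$. The first is the error of~\cite{source}, maximized over the class. Clearly $\mathcal R\le\mathcal R_{\max}\le K\mathcal R$.

We ask three questions. (i) How many sums are needed before nonlinear processing improves the exponent? (ii) What does each additional round achieve? (iii) Can a different encoder help?

\section{Proposed Scheme}\label{sec:scheme}
The resolution attainable after $t\ge0$ rounds is described by
\[
H_t=(\mu/P)^{1-\rho^t},\qquad \bar H_t=\max\{\mu,H_t\}.
\]
Both sequences start at $1$ and are nonincreasing. They satisfy
\begin{equation}\label{eq:rec}
H_t^{s+1}=\frac\mu P\,H_{t-1}^s,\qquad \bar H_t^{s+1}\ge\frac\mu P\,\bar H_{t-1}^s .
\end{equation}

\subsection{Decoder Design}
Let $\beta_n=n/N$, and suppose that the honest responses are samples $g(\beta_n)$ of some $g\in\mathcal G_p$. We give two ways to form an estimate $\ud$ of $g$.

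\emph{Ramp decoder ($P\ge2$).} A \emph{ramp test} has a center function $\bar g$, a radius $e>0$ and an integer $1\le G<N$. Put $\sigma=4e/G$ and $\Delta=2\sigma/(P-1)$. Divide the workers into consecutive blocks of size $G+1$, ignoring any remainder. If worker $n$ has position $j\in\{0,\dots,G\}$ in its block, its thresholds are
\[
\bar g(\beta_n)-e+j\sigma+i\Delta,\qquad i\in[P-1].
\]
Its label is the number of thresholds that do not exceed $y_n$. The labels \emph{of a function} are those its samples would receive.

Set $e_t=10^7\bar H_t^s$ and $\mathcal V_0=\mathcal G_p$. If $\bar H_t>1/1200$, skip round $t$ and put $\mathcal V_t=\mathcal V_{t-1}$. Otherwise run a ramp test with any center in $\mathcal V_{t-1}$, radius $e_{t-1}$ and $G=\lceil96\bar H_t/\mu\rceil$. Let $\mathcal V_t$ consist of the members of $\mathcal V_{t-1}$ whose labels differ from the observed ones at no more than $\gamma$ workers. Output any $\ud\in\mathcal V_r$. We make no claim about the running time of this decoder.

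\emph{Clipped spline decoder ($p=2$).} Let $\tau_t=\mu^{1-(3/5)^t}$ and $u_0=0$, and let $C_1$ be a sufficiently large absolute constant. In round $t$, clip $y_n$ to the interval with center $u_{t-1}(\beta_n)$ and radius $C_1^{t-1}\tau_{t-1}^{3/2}$, obtaining $\bar y_n$. Then minimize
\begin{equation}\label{eq:spline}
\frac1N\sum_{n=1}^N\bigl(u(\beta_n)-\bar y_n\bigr)^2+\tau_t^4\norm{u''}_2^2 .
\end{equation}
Let $u_t$ be the piecewise linear interpolant of the minimizer at $\lceil1/\tau_t\rceil+1$ equispaced nodes from $0$ to $1$. Output $\ud=u_r$. The first fit is the one in~\cite{source}, with smoothing parameter $\mu^{8/5}$.

\subsection{Encoder Design}
Following~\cite{source}, we take $\tilde x_n=\ue(\beta_n)$. Here $\ue$ is a $C^2$ cubic spline on $[0,1]$, independent of $N$, with $\ue(\alpha_k)=x_k$ at distinct points $\alpha_k$. We call this encoder \emph{nondegenerate} if, for at least one $k$, the derivative $\ue'$ is nonzero at every point of $\ue^{-1}(x_k)$. For distinct inputs in $[0,1]$, the \emph{identity encoder} $\ue(t)=t$ is an example.

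By Lemma~\ref{lem:enc}, $g=(f\circ\ue)/\Lambda$ lies in $\mathcal G_p$ for a constant $\Lambda\ge1$ depending only on the encoder. We therefore divide the responses by $\Lambda$, decode as above, and output $\Lambda\ud(\alpha_k)$. The identity encoder needs no rescaling.

For a fixed batch, the lower bounds need some condition on the encoder: giving each input to $N/K$ workers and averaging has error $\mathcal O(\mu^2)$. The following condition suffices.

\begin{definition}
Let $\Lambda\ge1$. A point $x^\star$ is \emph{$\Lambda$-thin} for an encoder if
$|\{n:|\tilde x_n-x^\star|<h\}|\le\Lambda Nh$ for all $h\ge\mu/\Lambda$.
\end{definition}
A nondegenerate encoder has a thin input once $\gamma$ exceeds a constant (Lemma~\ref{lem:enc}).

\section{Theoretical Guarantees}\label{sec:results}
We begin with the lower bound. Its constants do not depend on $r$, $P$ or $B$.

\begin{theorem}[Impossibility Result]\label{th:lower}
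Consider an $(r,P,B)$-decoder with $P\ge1$ and $rB\le\gamma/2$.
\begin{itemize}
\item[(i)] If some input $x_k$ is $\Lambda$-thin, then $\mathcal R_{\max}\ge c\bar H_r^{2s}$, where $c$ depends only on $\Lambda$.
\item[(ii)] There are absolute constants $c,C$ such that, if $x_k=k/K$ and $K\ge C/\mu$, every encoder has
$\mathcal R_{\max}\ge c\bar H_r^{2s}$ and $\mathcal R\ge c\bar H_r^{2s+1}$.
\end{itemize}
For a decoder that reads all of $\mathbf y$, the same bounds hold with $\mu$ in place of $\bar H_r$.
\end{theorem}

The last sentence is the usual two-point bound, and serves as the benchmark. The next theorem matches the bounds for restricted decoders without using any sums.

\begin{theorem}\label{th:ramp}
Let $r\ge1$.
\begin{itemize}
\item[(i)] For a nondegenerate encoder and $P\ge2$, the ramp decoder is an $(r,P,0)$-decoder with $\mathcal R_{\max}\le C\bar H_r^{2s}$. The constant depends only on the encoder, and is absolute for the identity encoder.
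\item[(ii)] Let $x_k=k/K$, $K\ge\mu^{-3/2}$ and $\gamma\ge\sqrt N$. With the identity encoder, some $(r,3,0)$-decoder has $\mathcal R\le C\mu^{(2s+1)(1-\rho^r)}$ for an absolute constant $C$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:clip}
For $p=2$ and a nondegenerate encoder, the clipped spline decoder has
\[
\mathcal R_{\max}\le C\,C_1^{2r}\mu^{3(1-(3/5)^r)},
\]
where $C$ depends only on the encoder. It uses $r$ rounds with $P=3$ and at most $3r/\mu$ sums. Given $\mathbf y$, it can be computed in $\mathcal O(rN+K)$ arithmetic operations.
\end{theorem}

Theorems~\ref{th:lower} and~\ref{th:ramp} immediately give the optimal rates, which are listed in Table~\ref{tab:rates}.

\begin{corollary}[Convergence Rate]\label{cor:rate}
Fix $P\ge2$ and $a\in(0,1)$. Let $\gamma=\lceil N^a\rceil$, $rB\le\gamma/2$ and $N\to\infty$. The following hold uniformly in $r$ and $B$.
\begin{itemize}
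\item[(i)] For a fixed batch and a nondegenerate encoder, the infimum of $\mathcal R$ over $(r,P,B)$-decoders is
$\Theta\bigl(N^{2s(1-\rho^r)(a-1)}\bigr)$.
\item[(ii)] Let $P\ge3$, $a\ge\frac12$, $x_k=k/K$ and $K\ge\mu^{-3/2}$. The infimum of $\mathcal R$ over all encoders and all $(r,P,B)$-decoders is
$\Theta\bigl(N^{(2s+1)(1-\rho^r)(a-1)}\bigr)$.
\end{itemize}
\end{corollary}

\begin{table}[h]
\centering
\caption{Optimal exponent of $\gamma/N$ in $\mathcal R$, under the assumptions of Corollary~\ref{cor:rate}.}\label{tab:rates}
\begin{tabular}{llcccc}
\toprule
Setting & Class & $r=1$ & $r=2$ & General $r$ & Limit\\
\midrule
(i) Fixed batch and encoder & $p=2$ & $6/5$ & $48/25$ & $3(1-(3/5)^r)$ & $3$\\
 & $p=\infty$ & $4/3$ & $20/9$ & $4(1-(2/3)^r)$ & $4$\\
(ii) Large batch, best encoder & $p=2$ & $8/5$ & $64/25$ & $4(1-(3/5)^r)$ & $4$\\
 & $p=\infty$ & $5/3$ & $25/9$ & $5(1-(2/3)^r)$ & $5$\\
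\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Optimal Number of Rounds]
In both settings, the optimal error is within a constant factor of the benchmark exactly when $\mu^{-\rho^r}=\mathcal O(1)$. This is equivalent to $r\ge\log_{1/\rho}\log(N/\gamma)-\mathcal O(1)$.
\end{remark}

Theorem~\ref{th:lower} must limit the number of sums. For preassigned sums we locate the transition. Let $\mathcal R^{\mathrm{lin}}(B)$ be the infimum of $\mathcal R$ over decoders that are arbitrary functions of $\mathbf A\mathbf y$, where the matrix $\mathbf A\in\mathbb R^{B\times N}$ is chosen in advance.

\begin{theorem}[Threshold at $2\gamma$ Sums]\label{th:sums}
Fix a batch and a nondegenerate encoder. Let $\gamma\to\infty$ with $\gamma=o(N)$.
\begin{itemize}
\item[(i)] For $B\ge1$ and $\kappa=\max\{2\gamma+1-B,0\}$,
\[
\mathcal R^{\mathrm{lin}}(B)\ge c\bigl(\mu^{2s}+(\kappa/N)^{2\rho}\bigr).
\]
If $K=1$, this is tight up to a constant factor, uniformly in $B$.
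\item[(ii)] For fixed $\theta\in(0,1)$,
\[
\mathcal R^{\mathrm{lin}}(B)=
\begin{cases}
\Theta(\mu^{2\rho}) & \text{if }K\le B\le(2-\theta)\gamma,\\
\Theta(\mu^{2s}) & \text{if }B\ge(2+\theta)\gamma.
\end{cases}
\]
For $p=2$ the two exponents are $6/5$ and $3$.
\end{itemize}
\end{theorem}

Finally, the lower bound survives if the workers apply a nonlinearity of bounded variation before summation, such as a rescaled Tukey score or a truncated squared residual.

\begin{proposition}\label{prop:scores}
Suppose that in each round, together with the partitions, the master assigns worker $n$ a map $\psi_n:[-1,1]\to[0,1]^q$ of total variation at most $P$ in the maximum norm, with $q$ arbitrary. An honest worker submits the score $\psi_n(f(\tilde x_n))$, and an adversarial worker submits any point of $[0,1]^q$. Each of the $B$ sums may be a linear form either in $\mathbf y$ or in the scores of the current round. Then parts (i) and (ii) of Theorem~\ref{th:lower} still hold.
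\end{proposition}

\begin{remark}[Scope]
Our lower bounds do not cover randomness hidden from the adversary. Proposition~\ref{prop:scores} does not cover scores that are verified against $y_n$. We do not know whether $rB\le\gamma/2$ can be relaxed to $B\le c\gamma$ with $c$ independent of $r$.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}
A bump of width $h$ in $\mathcal F_p$ can have height about $h^s$. It changes about $Nh$ responses, by a total of $Nh^{s+1}$. Adversaries confined to a range of length $e$ can contribute a total of $\gamma e$. A small number of sums cannot distinguish a perturbation that is spread out from one that is concentrated. The bump can therefore be hidden when $h^{s+1}\approx\mu e$. For $e=1$ and $p=2$, its squared height is $\mu^{6/5}$.

Range checks reduce $e$, but the master can place useful thresholds only as accurately as it already knows $f$. If its uncertainty is $h_{t-1}^s$, a typical interval of the next partition has length $h_{t-1}^s/P$. This gives $h_t^{s+1}\approx(\mu/P)h_{t-1}^s$, which is~\eqref{eq:rec}.

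To carry this through all rounds, the adversary maintains a whole box of possible honest response vectors. Every point of the box can be made consistent with the transcript by changing few coordinates. This lets it prepare the next round separately for each worker without disturbing the sums already announced.

For the upper bound, the thresholds in each block sweep across the remaining uncertainty, so they separate any two candidates that are far apart on that block. Two surviving candidates can be separated in at most $2\gamma$ blocks. Smoothness then bounds their distance everywhere.

\appendices
\section{Preliminaries}
\begin{lemma}\label{lem:interp}
Let $I\subseteq[0,1]$ be an interval of length $\ell$, and let $\Pi$ be the affine function that agrees with $w$ at two distinct points of $I$. Then, on $I$,
\[
|w'-\Pi'|\le\ell^{s-1}\norm{w''}_p,\qquad |w-\Pi|\le\ell^s\norm{w''}_p .
\]
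In particular, for $w$ on $[0,1]$ with $\norm{w''}_p\le2$:
\begin{itemize}
\item[(a)] $\norm{w'}_\infty\le2\norm w_\infty/\ell+2\ell^{s-1}$ for every $0<\ell\le1$.
\item[(b)] If $\ell\le\frac13$ and every closed subinterval of length $\ell$ contains a point with $|w|\le\Delta$, then $\norm w_\infty\le3\Delta+18\ell^s$.
\end{itemize}
\end{lemma}
\begin{proof}
By Rolle's theorem, $w'-\Pi'$ vanishes somewhere in $I$. H\"older's inequality gives the first bound, and integration gives the second. For (a), interpolate at the endpoints of $I$. For (b), take any interval of length $3\ell$ and interpolate at points with $|w|\le\Delta$ in its first and last thirds. On that interval $|\Pi|\le3\Delta$ and $|w-\Pi|\le2(3\ell)^s$.
\end{proof}

\emph{Pair estimates.} Let $\alpha\in[0,1]$ and let $T\le N/2$ be a positive integer. Choose a closed subinterval of $[0,1]$ of length $2T/N$ containing $\alpha$, and $2T$ consecutive points $\beta_n$ in it. For $j\in[T]$, let $z_j(\alpha,T)$ be the value at $\alpha$ of the line through the responses at the $j$th and $(j+T)$th of these points. These $T$ linear forms use disjoint pairs of workers, and their coefficients have absolute value at most $2$. If both responses of a pair are samples of $w$, Lemma~\ref{lem:interp} gives
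\begin{equation}\label{eq:pair}
|z_j(\alpha,T)-w(\alpha)|\le(2T/N)^s\norm{w''}_p .
\end{equation}

\begin{lemma}\label{lem:round}
Let $\mathbf A\in\mathbb R^{B\times m}$ and $\boldsymbol\pi\in[0,1]^m$. There is $\boldsymbol\xi\in[0,1]^m$ with $\mathbf A\boldsymbol\xi=\mathbf A\boldsymbol\pi$ and at most $B+\sum_n\pi_n$ nonzero coordinates.
\end{lemma}
\begin{proof}
Minimize $\sum_n\xi_n$ over the polytope $\{\boldsymbol\xi\in[0,1]^m:\mathbf A\boldsymbol\xi=\mathbf A\boldsymbol\pi\}$, and take an optimal vertex. The columns of $\mathbf A$ at its fractional coordinates are linearly independent, so there are at most $B$ such coordinates. By optimality, at most $\sum_n\pi_n$ coordinates equal $1$.
\end{proof}

\begin{lemma}\label{lem:enc}
(a) Every encoder has a $4$-thin point in $[0,1]$.

(b) For a nondegenerate encoder there are $\Lambda\ge1$ and an input $x_k$ such that $(f\circ\ue)/\Lambda\in\mathcal G_p$ for all $f\in\mathcal F_p$, and
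\begin{equation}\label{eq:count}
|\{n:|\tilde x_n-x_k|<h\}|\le\tfrac\Lambda2(Nh+1)\qquad\text{for all }N\text{ and all }h>0.
\end{equation}
In particular, $x_k$ is $\Lambda$-thin when $\gamma\ge\Lambda$.
\end{lemma}
\begin{proof}
(a) Otherwise every point of $[0,1]$ is the center of an open interval $I$ containing more than $2N|I|$ coded inputs, counted with multiplicity. A minimal finite subcover covers each real number at most twice. Summing over it gives $2N>2N\sum|I|\ge2N$, a contradiction.

(b) We have $(f\circ\ue)''=f''(\ue)(\ue')^2+f'(\ue)\ue''$, and the last term is bounded. Split $[0,1]$ into finitely many pieces on which $\ue$ is constant or strictly monotone. On a constant piece the second derivative of $f\circ\ue$ is zero. On a monotone piece, for $p<\infty$, substitution gives
\[
\int|f''(\ue)|^p|\ue'|^{2p}\le\norm{\ue'}_\infty^{2p-1}.
\]
The case $p=\infty$ and the bounds on $f\circ\ue$ and its first derivative are immediate.

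Now take $k$ as in the definition of nondegeneracy. The set $Z=\ue^{-1}(x_k)$ is finite, and compactness gives $|\ue(t)-x_k|\ge c\operatorname{dist}(t,Z)$ on $[0,1]$. The count in~\eqref{eq:count} is thus at most $|Z|(2Nh/c+1)$. Finally, $\gamma\ge\Lambda$ and $h\ge\mu/\Lambda$ imply $Nh\ge1$.
\end{proof}

\emph{Bumps.} Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $D=\max\{1,\norm{\varphi'}_\infty,2\norm{\varphi''}_\infty\}$. For a given point $x^\star$, define
\[
\varphi_h(x)=\varphi\bigl((x-x^\star)/h\bigr),\qquad b_h=h^s\varphi_h/D .
\]
Since $\norm{\varphi_h''}_p=h^{-s}\norm{\varphi''}_p$, we have $b_h\in\mathcal F_p$ for $0<h\le1$.

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\begin{lemma}\label{lem:adv}
Let $x^\star$ be $\Lambda$-thin and $rB\le\gamma/2$. For every $(r,P,B)$-decoder there are $f_0,f_1\in\mathcal F_p$, with admissible response vectors producing the same transcript, such that
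\[
f_1(x)-f_0(x)\ge c\bar H_r^s\qquad\text{whenever }|x-x^\star|\le c\bar H_r .
\]
Here $c\in(0,1)$ depends only on $\Lambda$. For an arbitrary decoder, the same holds with $\mu$ in place of $\bar H_r$.
\end{lemma}
\begin{proof}
The bump $b_{\mu/\Lambda}$ is nonzero at no more than $\gamma$ coded inputs, so $\mathbf y=\mathbf0$ is admissible both for it and for the zero function. This proves the last assertion. It also proves the first when $H_r\le200\mu$. Assume from now on that $H_r>200\mu$.

\emph{Step 1: scales.} For $0\le t\le r$, define
\[
h_t=\frac{2^{t-r}H_t}{200\Lambda},\qquad
\delta_t=\frac{2^{t-r-1}h_t^s}{D},\qquad
W_t=\{n:|\tilde x_n-x^\star|<h_t\}.
\]
For $t\ge1$, \eqref{eq:rec} gives $(H_{t-1}/H_t)^s=PH_t/\mu\ge200$. Since $s\le2$, it follows that $h_t\le h_{t-1}/2$ and
\[
m_t:=\lfloor\delta_{t-1}/\delta_t\rfloor=\lfloor2^{-1-s}PH_t/\mu\rfloor\ge PH_t/(16\mu).
\]
Also $h_t\ge h_r\ge\mu/\Lambda$, so $|W_t|\le\Lambda Nh_t$. Therefore
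\begin{equation}\label{eq:budget}
3P|W_t|/m_t\le2^{t-r-2}\gamma .
\end{equation}
Put $\Gamma_t=tB+\gamma\sum_{i=1}^t2^{i-r-2}$. Then $\Gamma_r\le\gamma$.

\emph{Step 2: the invariant.} While answering the decoder, we choose nested intervals $J_t=[v_t,v_t+\delta_t]$, starting with $v_0=0$. They define functions
\[
F_0=0,\qquad F_t=F_{t-1}+(v_t-v_{t-1})\varphi_{h_{t-1}} .
\]
Since $h_t\le h_i/2$ for $i<t$, we have $F_t(\tilde x_n)=v_t$ for $n\in W_t$. Define a box $U_t=\prod_nU_{t,n}$ by
\[
U_{t,n}=J_t\quad(n\in W_t),\qquad U_{t,n}=\{F_t(\tilde x_n)\}\quad(n\notin W_t).
\]
These boxes are nested. Indeed, $F_t(\tilde x_n)\in[v_{t-1},v_t]\subseteq J_{t-1}$ for $n\in W_{t-1}$, and $F_t(\tilde x_n)=F_{t-1}(\tilde x_n)$ for all other $n$.

Let $Y_t$ be the set of vectors in $[-1,1]^N$ consistent with the answers in the first $t$ rounds. It is described by at most $B$ linear equations and by constraints $y_n\in I_{t,n}$. Here $I_{t,n}$ is the intersection of $[-1,1]$ with the intervals announced for worker $n$. We maintain a set $E_t\subseteq[N]$ with two properties:
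\begin{itemize}
\item[(A)] $U_{t,n}\subseteq I_{t,n}$ for every $n\notin E_t$.
\item[(B)] For every $\mathbf u\in U_t$ there is $\mathbf y\in Y_t$ with $|E_t\cup\{n:y_n\ne u_n\}|\le\Gamma_t$.
\end{itemize}
Both hold at $t=0$ with $E_0=\emptyset$. Suppose they hold at $t-1$, and let the decoder choose its partitions for round $t$.

\emph{Step 3: choosing $J_t$.} Place $m_t$ adjacent closed intervals of length $\delta_t$, called \emph{slots}, inside $J_{t-1}$. Fix $n\in W_t$. A slot is \emph{cut} for $n$ if it is not contained in one interval of that worker's partition. At most $P-1$ slots are cut, because the index of the partition interval increases across each cut slot.

The slots contained in a given partition interval are consecutive. Call their union a \emph{run}. Give a cut slot the price $1$, and give each slot in a run of $k$ slots the price $1/k$. There are at most $P$ runs, so the prices for worker $n$ add up to at most $2P$. By averaging, some slot $J_t$ has prices $\pi_n$ satisfying
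\begin{equation}\label{eq:price}
\sum_{n\in W_t}\pi_n\le2P|W_t|/m_t .
\end{equation}
Let $X\subseteq W_t$ be the set of workers for which $J_t$ is cut. For $n\in W_t\setminus X$, let $R_n\subseteq J_{t-1}$ be the run containing $J_t$. Its length is $\delta_t/\pi_n$.

\emph{Step 4: answering the questions.} Define $\mathbf z$ by
\[
z_n=(1-\pi_n)v_t+\pi_n\max R_n\quad(n\in W_t\setminus X),\qquad z_n=F_t(\tilde x_n)\quad\text{otherwise}.
\]
In the first case $z_n\in R_n$, so $\mathbf z\in U_{t-1}$. Apply (B) at time $t-1$ to $\mathbf z$, obtaining $\mathbf y^*\in Y_{t-1}$. Answer the range check and all sums of round $t$ according to $\mathbf y^*$. Thus $\mathbf y^*\in Y_t$, however the sums are chosen. Put
\[
E_t=E_{t-1}\cup\{n:y_n^*\ne z_n\}\cup X,\qquad S=W_t\setminus E_t .
\]
Then $|E_t|\le\Gamma_{t-1}+|X|$.

For $n\in S$, the run $R_n$ contains $y_n^*=z_n$, so it lies in the newly announced interval. Also $R_n\subseteq J_{t-1}\subseteq I_{t-1,n}$ by (A). Hence
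\begin{equation}\label{eq:room}
J_t\subseteq R_n\subseteq I_{t,n}\qquad(n\in S).
\end{equation}
For $n\notin W_t\cup E_t$ we have $U_{t,n}=\{y_n^*\}\subseteq I_{t,n}$. This proves (A) at time $t$.

\emph{Step 5: restoring (B).} Let $\mathbf u\in U_t$. For $n\in S$, put
\[
\omega_n=\max R_n-\frac{1-\pi_n}{\pi_n}(u_n-v_t).
\]
Since $0\le u_n-v_t\le\delta_t=\pi_n|R_n|$, we have $\omega_n\in R_n$. Moreover, $z_n=(1-\pi_n)u_n+\pi_n\omega_n$. For $\boldsymbol\xi\in[0,1]^S$, define
\[
y_n(\boldsymbol\xi)=(1-\xi_n)u_n+\xi_n\omega_n\quad(n\in S),\qquad y_n(\boldsymbol\xi)=y_n^*\quad(n\notin S).
\]
By~\eqref{eq:room}, each such vector satisfies all interval constraints of $Y_t$. The sums requested so far impose at most $B$ linear equations on $\boldsymbol\xi$. These hold at $\boldsymbol\pi=(\pi_n)_{n\in S}$, because $\mathbf y(\boldsymbol\pi)=\mathbf y^*$.

Lemma~\ref{lem:round} gives a solution $\boldsymbol\xi$ with at most $B+\sum_{n\in S}\pi_n$ nonzero coordinates. The vector $\mathbf y(\boldsymbol\xi)$ lies in $Y_t$ and agrees with $\mathbf u$ outside $E_t\cup\operatorname{supp}\boldsymbol\xi$. The size of this set is at most
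\[
\Gamma_{t-1}+|X|+\sum_{n\in S}\pi_n+B\le\Gamma_{t-1}+\sum_{n\in W_t}\pi_n+B\le\Gamma_t,
\]
by~\eqref{eq:price} and~\eqref{eq:budget}. This proves (B) at time $t$.

\emph{Step 6: the two functions.} Take $f_0=F_r$ and $f_1=F_r+\delta_r\varphi_{h_r}$. Each has the form $\sum_{t=0}^r\lambda_tb_{h_t}$ with $0\le\lambda_t\le2^{t-r-1}$. The class $\mathcal F_p$ is convex and contains zero, so both functions belong to it. Their sample vectors lie in $U_r$. By (B), each has an admissible response vector in $Y_r$. Finally, $f_1-f_0=h_r^s/(2D)$ on $|x-x^\star|\le h_r/2$, and $h_r=\bar H_r/(200\Lambda)$.
\end{proof}

The decoder returns the same estimates for $f_0$ and $f_1$. Therefore
\[
\mathcal R_{\max}\ge\frac14\max_k\bigl(f_1(x_k)-f_0(x_k)\bigr)^2,\qquad
\mathcal R\ge\frac1{4K}\sum_k\bigl(f_1(x_k)-f_0(x_k)\bigr)^2 .
\]
For part (i), take $x^\star=x_k$. For part (ii), take the $4$-thin point from Lemma~\ref{lem:enc}(a). If $K\ge1/(c\mu)$, at least $\lfloor cK\bar H_r\rfloor\ge cK\bar H_r/2$ inputs lie within distance $c\bar H_r$ of it. Both bounds follow. The argument for unrestricted decoders is the same, with $\mu$ in place of $\bar H_r$. \hfill$\square$

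\section{Proof of Theorem~\ref{th:ramp}}
Diameters below are taken in the uniform norm.

\begin{lemma}\label{lem:ramp}
Let $\mathcal V\subseteq\mathcal G_p$ have diameter at most $e$. Consider a ramp test with center $\bar g\in\mathcal V$, radius $e$ and $(G/N)^s\le e$. Suppose $g_1,g_2\in\mathcal V$ satisfy $|g_1-g_2|\ge k\Delta$ throughout the interval spanned by a block, where $k\ge1$ is an integer. Then their labels differ at some worker of that block. If $P=2$, they differ at $k$ or more workers of that block.
\end{lemma}
\begin{proof}
By continuity, we may assume $g_2-g_1\ge k\Delta$ on the interval. Let $w=g_1-\bar g$. Lemma~\ref{lem:interp}(a) with $\ell=G/N$ gives $\norm{w'}_\infty\le4e/\ell=N\sigma$. For the worker $n$ in position $j$, put $d_j=w(\beta_n)+e-j\sigma$. Then
\[
d_0\ge0,\qquad d_G\le-2e,\qquad d_{j+1}\ge d_j-2\sigma .
\]
Hence the sequence visits $[-2\sigma i,\,2\sigma(1-i))$ for every integer $i\ge0$ with $\sigma i<e$.

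Take a worker with $d_j\in[0,2\sigma)$. For $i=\lfloor d_j/\Delta\rfloor+1\in[P-1]$ we have $d_j<i\Delta\le d_j+\Delta$, so its $i$th threshold separates the two functions. If $P=2$, then $\Delta=2\sigma$ and $k\Delta\le e$. The visits with $i=0,\dots,k-1$ give $k$ distinct workers with $d_j<\Delta\le d_j+k\Delta$. The labels differ at each of them.
\end{proof}

\emph{Part (i).} The true function belongs to every $\mathcal V_t$. It suffices to show by induction that $\mathcal V_t$ has diameter at most $e_t$. Write $h=\bar H_t$. If $t=0$ or $h>1/1200$, then $e_t\ge2$ and the claim is trivial.

Otherwise, $G/N\le97h<1$ and $(G/N)^s\le e_{t-1}$, so Lemma~\ref{lem:ramp} applies to $\mathcal V_{t-1}$. By~\eqref{eq:rec},
\[
\Delta\le\frac{16e_{t-1}}{GP}\le\frac{\mu e_{t-1}}{6Ph}\le\frac{e_t}6 .
\]
Since $G+1\le98h/\mu$, we have $(2\gamma+2)(G+1)/N\le400h\le\frac13$. Every closed subinterval of $[0,1]$ of length $400h$ therefore contains $2\gamma+1$ complete blocks.

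The labels of any $g_1,g_2\in\mathcal V_t$ differ at no more than $2\gamma$ workers. By Lemma~\ref{lem:ramp}, every such subinterval contains a point with $|g_1-g_2|<\Delta$. Lemma~\ref{lem:interp}(b) now gives
\[
\norm{g_1-g_2}_\infty\le3\Delta+18(400h)^s\le e_t/2+e_t/2 .
\]

\emph{Part (ii).} Run the ramp decoder with $P=2$, and let $h=\bar H_r$ for this value of $P$. Then $\mu\le h\le\mu^{1-\rho^r}$. We show that $\mathcal R=\mathcal O(h^{2s+1})$. This is trivial if $h>1/1200$, so assume otherwise. The assumption $\gamma\ge\sqrt N$ gives $\gamma h\ge1$ and $Nh^{3/2}\ge1$.

In the last round, run simultaneously a second ramp test with one threshold per worker. Use the same center and radius, and $G'=\lceil Nh^{3/2}\rceil$. Each worker now has at most two thresholds, hence at most three intervals. Keep only those members of $\mathcal V_r$ that also disagree with at most $\gamma$ labels of the second test. The true function is kept, and we output any kept function.

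Since $G'/N\le2h^{3/2}\le h$, Lemma~\ref{lem:ramp} applies to the second test. By~\eqref{eq:rec}, its spacing satisfies
\begin{equation}\label{eq:fine}
\Delta'=8e_{r-1}/G'\le Ch^{s-1/2}/\gamma\le Ch^{s+1/2}.
\end{equation}
Let $w$ be the difference of two kept functions. Part (i) and Lemma~\ref{lem:interp}(a) give $\norm w_\infty\le Ch^s$ and $\norm{w'}_\infty\le Ch^{s-1}$.

Partition $(0,1]$ into intervals $Z$, one for each block of the second test, attaching the remainder to the last. Each has length at most $6h^{3/2}$ and contains at most $7Kh^{3/2}$ inputs. Put $k_Z=\lfloor\inf_Z|w|/\Delta'\rfloor$. Lemma~\ref{lem:ramp} gives $\sum_Zk_Z\le2\gamma$. On $Z$ we have $|w|\le k_Z\Delta'+Ch^{s+1/2}$, and $k_Z\Delta'\le Ch^s$. Therefore
\[
\frac1K\sum_kw(x_k)^2\le Ch^{3/2}\sum_Zh^sk_Z\Delta'+Ch^{2s+1}\le Ch^{2s+1},
\]
where the last step uses the first bound on $\Delta'$ in~\eqref{eq:fine}. \hfill$\square$

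\section{Proof of Theorem~\ref{th:clip}}
Write $h=\tau_t\in[1/N,1]$ and
\[
\norm v_*^2=\frac1N\sum_nv(\beta_n)^2+h^4\norm{v''}_2^2 .
\]
Average~\eqref{eq:pair} over $j$, with $p=2$ and $T=\lceil Nh/4\rceil$. The Cauchy--Schwarz inequality gives, for every $\alpha\in[0,1]$,
\begin{equation}\label{eq:sampling}
|v(\alpha)|\le\frac2T\Bigl(2T\sum_nv(\beta_n)^2\Bigr)^{1/2}+(2T/N)^{3/2}\norm{v''}_2\le Ch^{-1/2}\norm v_* .
\end{equation}

We prove by induction that $\norm{u_t-g}_\infty\le C_1^t\tau_t^{3/2}$. This holds at $t=0$. If it holds at $t-1$, clipping leaves every honest response unchanged. The errors $\zeta_n=\bar y_n-g(\beta_n)$ then satisfy
\[
\frac1N\sum_n|\zeta_n|\le2\mu C_1^{t-1}\tau_{t-1}^{3/2}=2C_1^{t-1}h^{5/2}.
\]
Let $g+v$ be the minimizer of~\eqref{eq:spline}. Differentiating the objective in the direction $v$ gives
\[
\norm v_*^2=\frac1N\sum_n\zeta_nv(\beta_n)-h^4\int_0^1g''v''
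\le2C_1^{t-1}h^{5/2}\norm v_\infty+h^2\norm v_* .
\]
By~\eqref{eq:sampling}, $\norm v_*\le CC_1^{t-1}h^2$, and hence $\norm v_\infty\le CC_1^{t-1}h^{3/2}$. The constant $C$ is absolute and does not depend on $C_1$. By Lemma~\ref{lem:interp}, passing to the piecewise linear interpolant adds at most $h^{3/2}$ to the error. Any $C_1\ge C+1$ completes the induction.

Given the three-valued labels, each node value is an affine function of $\mathbf y$. Round $t$ therefore needs $\lceil1/\tau_t\rceil+1\le3/\mu$ sums. A cubic smoothing spline can be fitted in $\mathcal O(N)$ operations by solving a banded system~\cite{reinsch}, which gives the operation count. \hfill$\square$

\section{Proof of Theorem~\ref{th:sums}}
\emph{Lower bounds.} The term $\mu^{2s}$ follows from Theorem~\ref{th:lower} and Lemma~\ref{lem:enc}(b). Suppose $\kappa\ge1$. For large $N$ we have $\kappa\le N$. Take $x^\star=x_k$ from Lemma~\ref{lem:enc}(b), and put
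\[
h=\frac{(\kappa/N)^{1/(s+1)}}{2\Lambda},\qquad \pi_n=b_h(\tilde x_n).
\]
By~\eqref{eq:count},
\[
\sum_n\pi_n\le\tfrac\Lambda2(Nh^{s+1}+h^s)\le(\kappa+1)/4<\kappa .
\]
Lemma~\ref{lem:round} gives $\boldsymbol\xi\in[0,1]^N$ with $\mathbf A\boldsymbol\xi=\mathbf A\boldsymbol\pi$ and fewer than $B+\kappa=2\gamma+1$ nonzero coordinates. Split its support to write $\boldsymbol\xi=\boldsymbol\xi'+\boldsymbol\xi''$, each part having at most $\gamma$ nonzero coordinates.

The vector $\boldsymbol\xi'$ is admissible for the zero function, and $\boldsymbol\pi-\boldsymbol\xi''$ is admissible for $b_h$. They have the same image under $\mathbf A$. Thus $\mathcal R\ge b_h(x_k)^2/(4K)\ge c(\kappa/N)^{2\rho}$. This proves the lower bounds in both parts.

\emph{Upper bounds.} We work with $g\in\mathcal G_p$ and responses in $[-1,1]$. Since $\gamma=o(N)$, every value of $T$ used below is at most $N/2$ for large $N$. Consider an average of at least $T/2$ of the pair estimates $z_j(\alpha,T)$ that involves at most $m$ corrupted responses. By~\eqref{eq:pair}, its distance from $g(\alpha)$ is at most
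\begin{equation}\label{eq:avg}
(2T/N)^s+8m/T .
\end{equation}
With $T=\lceil N\mu^{1-\rho}\rceil$, one such average for each input gives $\mathcal R=\mathcal O(\mu^{2\rho})$. This proves the first case of (ii).

In the remaining cases the decoder outputs any function in $\mathcal G_p$ that has an admissible response vector with the observed sums. Let $g_1,g_2$ be two such functions, and let $E$ be the union of their corrupted sets, so $|E|\le2\gamma$. It suffices to bound $g_1-g_2$ at the points $\alpha_k$.

For the second case of (ii), put $T=\lceil(2+\theta)\gamma\rceil$ and use the sums
\[
\sum_{k=1}^K(j/T)^{k-1}z_j(\alpha_k,T),\qquad j\in[T].
\]
For large $N$, the windows around distinct $\alpha_k$ are disjoint, so these sums involve disjoint sets of workers. At least $\theta\gamma$ of them avoid $E$. By~\eqref{eq:pair}, the polynomial
\[
Q(t)=\sum_k\bigl(g_1(\alpha_k)-g_2(\alpha_k)\bigr)t^{k-1}
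\]
is $\mathcal O(\mu^s)$ at the corresponding points $j/T$. We can select $K$ of these points with pairwise distances at least $\lfloor\theta\gamma/K\rfloor/T$, which is bounded away from zero for large $\gamma$. Lagrange interpolation shows that every coefficient of $Q$ is $\mathcal O(\mu^s)$, as required.

Finally, let $K=1$ and $T_1=2\gamma+1$. If $B\ge T_1$, use all the estimates $z_j(\alpha_1,T_1)$. One of them avoids $E$, so $|g_1(\alpha_1)-g_2(\alpha_1)|=\mathcal O(\mu^s)$.

If $B\le2\gamma$, use $B-1$ of these estimates, and put
\[
T_2=\max\bigl\{4T_1,\lceil N(\kappa/N)^{1-\rho}\rceil\bigr\}.
\]
The last sum is the average of those $z_j(\alpha_1,T_2)$ that share no worker with the first $B-1$ sums. There are at least $T_2/2$ of them. If one of the first $B-1$ sums avoids $E$, we conclude as before. Otherwise the last sum involves at most $2\gamma-(B-1)=\kappa$ elements of $E$. Then~\eqref{eq:avg} gives
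\[
|g_1(\alpha_1)-g_2(\alpha_1)|=\mathcal O\bigl(\mu^s+(\kappa/N)^\rho\bigr).
\]
This completes the proof of (i). \hfill$\square$

\section{Proof of Proposition~\ref{prop:scores}}
It suffices to extend Lemma~\ref{lem:adv}. In the case $H_r\le200\mu$, every worker submits $\psi_n(0)$. In the other case we add to the construction as follows, with $Y_t$ still recording only labels and sums of $\mathbf y$.

In Step 3, give each slot $J$ a second price
\[
\pi_n'=\sup_{u,u'\in J}\norm{\psi_n(u)-\psi_n(u')}_\infty\in[0,1].
\]
For each worker these prices add up to at most $P$. We can thus choose $J_t$ with $\sum_{n\in W_t}(\pi_n+\pi_n')\le3P|W_t|/m_t$. Define, coordinatewise,
\[
\zeta_n=(1-\pi_n')\inf_{J_t}\psi_n+\pi_n'\mathbf1\quad(n\in W_t),\qquad
\zeta_n=\psi_n(F_t(\tilde x_n))\quad(n\notin W_t).
\]
Answer the score sums of round $t$ according to $(\zeta_n)$, and answer all other questions as before.

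Let $f$ be $f_0$ or $f_1$. Its sample vector lies in $U_r\subseteq U_t$. For $n\notin W_t$, the honest score is therefore $\zeta_n$. For $n\in W_t$, each coordinate of $\psi_n(f(\tilde x_n))$ exceeds its infimum over $J_t$ by at most $\pi_n'$. Hence
\[
\zeta_n=(1-\pi_n')\psi_n(f(\tilde x_n))+\pi_n'\omega_n'\qquad\text{for some }\omega_n'\in[0,1]^q .
\]
Suppose round $t$ has $B_t$ score sums. Apply Lemma~\ref{lem:round} to the mixing weights $\pi_n'$, as in Step 5. It gives scores in $[0,1]^q$ with the announced sums, of which at most $B_t+\sum_{n\in W_t}\pi_n'$ are dishonest.

Let $B_0$ be the total number of sums of $\mathbf y$. The rounding in Step 5 costs at most $B_0$ workers per round. By~\eqref{eq:budget}, the number of workers that deviate in their response or in any score is at most
\[
\sum_{t=1}^r\frac{3P|W_t|}{m_t}+rB_0+\sum_{t=1}^rB_t\le\frac\gamma2+rB\le\gamma .
\]
Both functions therefore produce the same transcript under a legal attack, and the rest of Appendix~\ref{app:lower} applies unchanged. \hfill$\square$

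\end{document}
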